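# Learning using privileged information for a part of the training data: Exact rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik and Vashist (2009) bounded the error of a rule learned with a teacher who supplies privileged information for each of $\ell$ training examples. We require this information for only $m\le\ell$ examples and find the minimax rate of convergence, up to absolute constants, for all sample sizes, capacities, noise levels and confidence levels. Let $h$ and $h^*\le h$ be the VC dimensions of the decision and correcting functions, and let $\tau\ge h/m$ be the error of the best rule. For linear correcting functions the rate is $\sqrt{\tau h^*/\ell}+h/\sqrt{m\ell}$. For general correcting functions the second term acquires a logarithmic factor, which we determine. For $m=\ell$ the result removes all logarithms from the known rates. It also shows that the teacher's full benefit is obtained from a number of examples that does not grow with $\ell$.

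*Keywords:* Privileged information; Oracle SVM; SVM+; Correcting functions; Minimax rates

## 1. Introduction: How many examples must a teacher comment on?

In learning using privileged information (LUPI), a training example $(x,y)$ comes with a comment $x^*$ that is absent when the learned rule is used. Comments are expensive. A hospital may hold many labeled biopsy images and few detailed reports, or many treatment outcomes and few follow-up records.

Formally, $\ell$ triplets $(x_i,x_i^*,y_i)\in X\times X^*\times\{-1,1\}$ are drawn independently from an unknown measure $P$. For some $1\le m\le\ell$ the learner sees

$$(x_1,x_1^*,y_1),\dots,(x_m,x_m^*,y_m),\qquad (x_{m+1},y_{m+1}),\dots,(x_\ell,y_\ell).$$

It must construct a rule $f(x)$ with a small probability of error $R(f)$.

Vapnik and Vashist (2009) analyzed the case $m=\ell$. They assumed that the slacks of the best hyperplane $f_0$ are given by one of the correcting functions $\phi(x^*,\delta)$. Their main result (their Proposition 2) is that with probability $1-\eta$

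$$R(f_\ell)\le P\{\phi(x^*,\delta_\ell)>1\}+C\,\frac{G}{\ell},\qquad G=(h+h^*)\ln\frac{2\ell}{h+h^*}-\ln\eta. \tag{1}$$

Without further conditions, the first term approaches $\tau=R(f_0)$ at the rate $\sqrt{h^*/\ell}$. For $m<\ell$ they proposed an algorithm (their Section 4.2) but gave no bound.

Later analyses also take $m=\ell$. Pechyony and Vapnik (2010) gave conditions on the correcting space that lead to fast rates. Sharoni and Sabato (2023) corrected the capacity calculation and proved a bound that depends on the noise level. When the correcting function explains all training errors, their excess error is of order $\sqrt{\tau h^*\ln\ell/\ell}+(h+h^*)\ln\ell/\ell$. Without a teacher, the optimal rate is $\sqrt{\tau h/\ell}+h/\ell$ (Mathiasen, Qian, & Zhivotovskiy, 2026).

To apply these results with $m<\ell$, one must discard either the comments or the uncommented examples. In a standard model of transfer learning, keeping only the better of two samples is in fact optimal (Hanneke & Kpotufe, 2019), although finer models allow a gain (Hanneke & Kpotufe, 2024). We show that in LUPI the gain can be polynomial. For fixed confidence and $h^*\le h\le\tau m$, the minimax excess error is of order

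$$\sqrt{\frac{\tau h^*}{\ell}}+\min\left\{\frac hm,\ \frac{h\sqrt{\ln(e\tau m/h)}}{\sqrt{m\ell}}\right\}.$$

For linear correcting functions the second term is $h/\sqrt{m\ell}$. Thus the correcting space is learned as if all $\ell$ comments were present, and the decision space is learned at the geometric mean of the two sample sizes.

## 2. How a few triplets can be used together with many pairs

Throughout, $0<\eta\le1/20$ and $t=\ln(1/\eta)$. The letters $C,c$ denote positive absolute constants that may change from line to line. "With high probability" means with probability at least $1-C\eta$; replacing $\eta$ by $\eta/C$ at the end of a proof changes only constants. We write $P_U$ for frequency in a sample $U$, identify subsets of $X$ and $X^*$ with events, and make the usual measurability assumptions.

Let the set $F$ of decision rules have VC dimension at most $h\ge1$. Let the family $\mathcal E$ of sets $\{x^*:\phi(x^*,\delta)>1\}$ have VC dimension at most $h^*\ge1$. We consider two conditions.

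**(H)** $F$ consists of the signs of affine functions on $X=\mathbb R^{h-1}$. For some rule $f_0=\operatorname{sgn}\psi_0$ and some $\delta_0$, almost surely $\psi_0(x)\ne0$ and the slack $\xi^0=[1-y\psi_0(x)]_+$ equals $\phi(x^*,\delta_0)$.

**(O)** $F$ is arbitrary. For some $f_0\in F$ and $E_0\in\mathcal E$, almost surely $f_0(x)\ne y$ if and only if $x^*\in E_0$.

Condition (H) implies (O). Vapnik and Vashist work under (H), with $f_0$ the best hyperplane and $y$ a function of $x$. Our upper bounds need neither of these two additions, and our lower bounds hold with both. In the upper bounds $\tau=R(f_0)$ is unknown to the learner.

We use the following theorem of Mathiasen et al. (2026, Theorem 1); see also Hanneke and Shaeiri (2026, Theorem 1). For any set of rules of VC dimension at most $d$ there is an algorithm $\mathcal M$ such that, for any fixed rule $f$ in the set, its output $\hat f$ on $k$ examples satisfies, with probability at least $1-\eta$,

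$$R(\hat f)\le R(f)+C\left(\sqrt{\frac{R(f)(d+t)}{k}}+\frac{d+t}{k}\right). \tag{2}$$

To run $\mathcal M$ *on an event $B$* means to replace every example outside $B$ by a dummy example that all rules classify correctly. Then (2) holds with $R(f)$ replaced by $P(B\cap\{f(x)\ne y\})$, and likewise for $\hat f$.

### 2.1. The main idea: an Oracle for $m$ examples

Suppose first that the teacher reports the slack itself.

**Proposition 1.** *Under (H) with $x^*=\xi^0$, there is an algorithm for which, with probability at least $1-\eta$, $R(\hat f)\le\tau+C\Delta_{\rm or}$, where*

$$\Delta_{\rm or}=\sqrt{\min\Big\{\tau,\frac{h+t}{m}\Big\}\frac{h+t}{\ell}}+\frac{h+t}{\ell}\ \le\ \frac{2(h+t)}{\sqrt{m\ell}}.$$

For example, $m=\sqrt\ell$ slacks give the rate $\ell^{-3/4}$, while either part of the data alone gives $\ell^{-1/2}$.

The proof uses a fact familiar from the closure algorithm (see Auer & Ortner, 2007). Let $B$ be an event, and let $L_k$ be the affine hull of the vectors $x_i$ of those among $k$ independent examples that fall in $B$. Then with probability at least $1-\eta$

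$$P(B\cap\{x\notin L_k\})\le 2(h+t)/k. \tag{3}$$

Indeed, the numbers $\pi_i=P(B\cap\{x\notin L_i\})$ do not increase, and at step $i+1$ the hull grows with conditional probability $\pi_i$. If $N$ is the number of steps at which it grows, then $\mathbb E\exp(\frac12\sum_{i<k}\pi_i-N)\le1$. Since $N\le h$, Markov's inequality gives (3).

Now let $L$ be this hull for the first $\lceil m/2\rceil$ triplets and $B=\{\xi^0>1\}$. At the points that span $L$ we know $\psi_0(x_i)=y_i(1-\xi_i^0)$, so we know $f_0$ on all of $L$. By (3), the errors of $f_0$ outside $L$ have probability at most $\min\{\tau,4(h+t)/m\}$. Outside $L$, use the rule obtained by running $\mathcal M$ on the event $\{x\notin L\}$ with the remaining examples. Inequality (2) proves the proposition.

The triplets therefore lower the noise level of the problem that is left for the pairs.

### 2.2. Correcting functions and constrained minimization

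With an unknown correcting function, the simplest method is to minimize the number of errors of $f$ on all $\ell$ examples, over $f\in F$ and $E\in\mathcal E$, subject to

$$f(x_i)\ne y_i\iff x_i^*\in E,\qquad i=1,\dots,m.$$

Hanneke and Kpotufe (2019) use one sample to constrain another in a similar way. Let $(f_\ell,E_\ell)$ be a solution, and let $P_k$ denote frequency in the first $k$ triplets, including those whose comments are hidden.

**Proposition 2.** *Under (O), for $\ell\ge h+h^*$, with probability at least $1-\eta$,*

$$R(f_\ell)\le P(E_\ell)+\big[P_\ell(E_0)-P_\ell(E_\ell)\big]+C\,\frac{G}{\sqrt{m\ell}}.$$

For $m=\ell$ the bracket is non-positive, and we obtain the bound (1). For any $m$, the first two terms equal $\tau+(P-P_\ell)(E_\ell)-(P-P_\ell)(E_0)$. This is an estimation error in the correcting space at the full sample size $\ell$.

To prove the proposition, put $B_1=\{f(x)\ne y\}\setminus E$ and $B_2=E\setminus\{f(x)\ne y\}$. These events have at most $e^{CG}$ traces on $2\ell$ points. The relative VC inequalities (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1) give, with high probability, for all $f,E$ and for $k\in\{m,\ell\}$,

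$$|P(B_j)-P_k(B_j)|\le C\big(\sqrt{P(B_j)G/k}+G/k\big).$$

For the solution, $P_m(B_j)=0$. Hence $P(B_j)\le CG/m$, and then $|P(B_j)-P_\ell(B_j)|\le CG/\sqrt{m\ell}$. The error indicator of $f_\ell$ is $1_{E_\ell}+1_{B_1}-1_{B_2}$. Its average over the $\ell$ examples is at most $P_\ell(E_0)$, because $(f_0,E_0)$ is feasible. The bound follows.

### 2.3. Exact rates for two models

The logarithm in $G$ is not the right one, and the right one depends on the correcting functions. We distinguish:

(A) the *general model*, in which only (O) is assumed;

(B) the *linear model*, in which (H) holds and the correcting functions form an affine space of dimension at most $h^*$. This covers SVM+ with a finite-dimensional correcting space.

Put

$$\varepsilon=\min\Big\{\tau,\frac hm\Big\},\qquad \Delta_0=\sqrt{\frac{\tau(\min\{h,h^*\}+t)}{\ell}}+\frac{h+t}{\ell},$$

$$\Delta_{\rm gen}=\Delta_0+\min\left\{\varepsilon,\sqrt{\frac{\varepsilon h\ln(e\tau/\varepsilon)}{\ell}}\right\},\qquad \Delta_{\rm lin}=\Delta_0+\sqrt{\frac{\varepsilon h}{\ell}}.$$

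The minimum is zero when $\tau=0$. Comparing $\varepsilon$ with $h/\ell$ shows that $\Delta_{\rm lin}\le2\Delta_{\rm gen}$. The next two propositions are our main result.

**Proposition 3.** *There are algorithms for which, with probability at least $1-\eta$,*

$$R(\hat f)\le\tau+C\Delta_{\rm gen}\ \text{ in model (A)},\qquad R(\hat f)\le\tau+C\Delta_{\rm lin}\ \text{ in model (B)}.$$

**Proposition 4.** *Let $h\ge6$, $h^*\ge1$, $\ell\ge h+t$, $1\le m\le\ell$ and $0\le\tau\le1/2$. Let $\Delta$ be $\Delta_{\rm or}$, $\Delta_{\rm gen}$ or $\Delta_{\rm lin}$. There is a set of correcting functions of the corresponding type such that, for every algorithm, possibly randomized, some measure $P$ has the following properties:*

1. *(H) holds, $y$ is a function of $x$, $f_0$ is a best hyperplane, and $R(f_0)\le\tau$;*
2. *$R(\hat f)\ge R(f_0)+c\Delta$ with probability greater than $\eta$.*

That is, none of the three rates can be improved by more than a constant factor. For $m=\ell$, both rates in Proposition 3 are of order $\Delta_0$, which has no logarithmic factor in $\ell$ or $\tau$.

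## 3. Background and two lemmas

### 3.1. Background on capacity

We use Chernoff's bounds and the following facts (Dudley, 1999; Haussler, 1995).

- A family of VC dimension at most $d$ has at most $(ek/d)^d$ traces on $k\ge d$ points (Sauer). For $0<s\le k$, its traces on $k$ points are covered by $(Ck/s)^d$ Hamming balls of radius $s$ (Haussler).
- The signs of the functions in an affine space of dimension $d$ have VC dimension at most $d$. In particular, model (B) is a special case of model (A).
- Let a finite set $W$ of vectors have squared diameter at most $S$ and be covered by $N(s)$ balls of squared radius $s$. For independent random signs $\sigma_i$,

$$\mathbb E\max_{w\in W}\sum_i\sigma_iw_i\le C\int_0^S\sqrt{\ln N(s)/s}\;ds. \tag{4}$$

**Lemma 1.** *Let $U,V$ be independent samples with $|U|\le|V|$, and let a fixed family of events have $N$ traces on $U\cup V$. With probability at least $1-\eta$, every event $B$ in the family satisfies*

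$$P_V(B)\le4P_U(B)+16(\ln N+t)/|U|.$$

This is the usual permutation argument. Condition on the pooled sample, and let $\pi$ be the frequency of $B$ in it. Chernoff's bound holds for sampling without replacement (Hoeffding, 1963), so $P_U(B)<\pi/2$ has probability at most $e^{-|U|\pi/8}$. A union bound gives $\pi\le2P_U(B)+8(\ln N+t)/|U|$ for all $B$. Finally, $P_V(B)\le2\pi$.

### 3.2. Improving a reference rule

Fix a rule $g$ and let $A=\{g(x)\ne y\}$. Reversing $g$ on a set $D\subseteq X$ lowers its error by

$$\Gamma(D)=P(D\cap A)-P(D\setminus A)=2P(D\cap A)-P(D).$$

The term $P(D)$ involves no labels, as in learning from positive and unlabeled data (du Plessis, Niu, & Sugiyama, 2014). We use this to show that only the capacity *on the errors of $g$* matters. For a sample $V$ of pairs $z_i=(x_i,y_i)$ and a family $\mathcal D$ of subsets of $X$, let

$$\rho(\mathcal D)=\mathbb E_\sigma\max_{D\in\mathcal D}\sum_{z_i\in V\cap A}\sigma_i1_D(x_i).$$

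**Lemma 2.** *Let $a\ge\max\{P(A),t/n\}$. From a sample $V$ of $2n$ pairs and a sample $V'$ of $n$ pairs one can construct a rule $\hat f$ such that, with high probability, $R(\hat f)\le R(g)+C\sqrt{at/n}$. Moreover, for any fixed $D_1\in\mathcal D$, with high probability*

$$R(\hat f)\le R(g)-\Gamma(D_1)+C\big(\rho(\mathcal D)/n+\sqrt{at/n}\big). \tag{5}$$

The proof borrows random half-samples and a final threshold from Mathiasen et al. (2026) and Hanneke and Shaeiri (2026). Its two martingales come from Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023). The difference is that we subsample only the errors of $g$.

*The predictor.* If $\mathcal D$ is empty, return $g$. Otherwise, given $x_1,\dots,x_k$ and a set $S$ of indices, let $D(S)$ be the first maximizer, in a fixed well-ordering of $\mathcal D$, of

$$4\sum_{i\in S}1_D(x_i)-\sum_{i\le k}1_D(x_i). \tag{6}$$

Given $z_1,\dots,z_{k-1}$ and a point $x$, set $x_k=x$. Let $p_k(x)$ be the probability that $x\in D(S)$ for a uniformly random subset $S$ of $\{i<k:z_i\in A\}$. This is a symmetric function of $z_1,\dots,z_{k-1}$.

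*Leaving one example out.* Fix $z_1,\dots,z_k$. Put $I=\{i\le k:z_i\in A\}$ and $s_i=2\cdot1_A(z_i)-1$. Let $S$ be a uniformly random subset of $I$, and let $\sigma_i=1$ on $S$ and $\sigma_i=-1$ on $I\setminus S$. Define

$$Q(D)=\sum_{i\le k}s_i1_D(x_i),\qquad W(D)=\sum_{i\in I}\sigma_i1_D(x_i).$$

Then (6) equals $Q(D)+2W(D)$. Let $p^{(i)}$ be the prediction at $x_i$ from the other $k-1$ examples. It equals $\mathbb E\,1_{D(S)}(x_i)$ for $i\notin I$, and $\mathbb E\,(1-\sigma_i)1_{D(S)}(x_i)$ for $i\in I$. Therefore

$$\sum_{i\le k}s_ip^{(i)}=\mathbb E\big[Q(D(S))-W(D(S))\big]\ge\mathbb E\big[Q(D_1)+2W(D_1)-3W(D(S))\big]\ge Q(D_1)-3\rho(\mathcal D). \tag{7}$$

The last step holds for all $k\le2n$ because, by Jensen's inequality, adding examples cannot decrease $\rho$.

*Averaging.* We may assume $\Gamma(D_1)\ge0$, since otherwise (5) follows from the first assertion of the lemma. Then $P(A\cup D_1)\le2a$. For $n<k\le2n$ put $\zeta_k=s_k(1_{D_1}(x_k)-p_k(x_k))$. This variable lies in $[-1,1]$ and is non-negative outside $A\cup D_1$, so

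$$\zeta_k^2\le\zeta_k+2\cdot1_{A\cup D_1}(z_k).$$

Let $\lambda=\frac12\sqrt{t/(an)}\le\frac12$. For any adapted sequence in $[-1,1]$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ and Markov's inequality give, with probability at least $1-\eta$,

$$\sum\zeta_k\le\sum\mathbb E_k\zeta_k+\lambda\sum\mathbb E_k\zeta_k^2+t/\lambda, \tag{8}$$

where $\mathbb E_k$ is expectation given the past.

Apply (8) first in reverse order, conditioning on the multiset $\{z_1,\dots,z_k\}$ and on $z_{k+1},\dots,z_{2n}$. By (7), $\mathbb E_k\zeta_k\le3\rho(\mathcal D)/k$. With high probability $V$ has at most $Can$ points in $A\cup D_1$. Hence

$$\sum\zeta_k\le5\rho(\mathcal D)+C\lambda an+t/\lambda.$$

Now apply (8) to $-\zeta_k$ in forward order. Extending $\Gamma$ linearly to functions, we obtain

$$(1-\lambda)\sum\big(\Gamma(D_1)-\Gamma(p_k)\big)\le\sum\zeta_k+4\lambda an+t/\lambda.$$

So the average $\bar p$ of $p_{n+1},\dots,p_{2n}$ satisfies $\Gamma(\bar p)\ge\Gamma(D_1)-C(\rho(\mathcal D)/n+\sqrt{at/n})$.

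*Rounding.* Consider the rules obtained by reversing $g$ on $\{\bar p>u\}$, $0\le u\le1$. They have VC dimension at most one, they include $g$, and their average error is $R(g)-\Gamma(\bar p)$. Running $\mathcal M$ for these rules on $V'$ proves both assertions.

## 4. The learning method: Proof of Proposition 3

If $h^*\ge h$, $t\ge h$ or $m<10h$, then (2) already gives excess error at most $C\Delta_{\rm lin}$; in the last case this is because $\varepsilon\ge\tau/10$. So assume $h^*,t<h$ and $m\ge10h$. Put

$$q=\lfloor m/10\rfloor,\qquad n=\lfloor\ell/10\rfloor,\qquad\kappa=h/q.$$

Then $h/m\le\kappa\le20h/m$ and $h/n\le\kappa$. Take disjoint blocks of the data: $T_1,T_2,T_3$ of $q$ triplets each, $U_1,\dots,U_4,V'$ of $n$ pairs each, and $V$ of $2n$ pairs. The absolute constants $C_1,C_2,C_3$ below are chosen sufficiently large, in this order. Each statement about a block holds with high probability, conditionally on the blocks used before it.

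### 4.1. Construction of the candidates

We build a short list of approximations to $f_0$ by enumerating labelings, as in Hopkins, Kane, Lovett, and Mahajan (2022). We also relearn on a region found earlier, as in Simon (2015) and Hanneke (2016). The essential point is that $\mathcal E$ is enumerated only on events of probability $O(\tau+h/\ell)$.

**Step 1 (reference rule).** Run $\mathcal M$ on $U_1$ to get $g$. Put $A=\{g(x)\ne y\}$ and $a=2P_{U_2}(A)+8h/n$. Then

$$R(g)\le\tau+C\big(\sqrt{\tau h/n}+h/n\big),\qquad R(g)\le a\le C(\tau+h/n). \tag{9}$$

If $a\le\kappa$, return $g$. In that case either $R(g)\le\tau$, or $\tau\le\kappa$ and so $\tau\le20\varepsilon$. Either way $R(g)\le\tau+C\Delta_{\rm lin}$.

From now on $K=a/\kappa>1$. The method ends with Lemma 2, and $\sqrt{at/n}\le C\Delta_0$. The first assertion of that lemma therefore settles the case $R(g)\le\tau$, and in the analysis we assume $\tau<R(g)\le a$.

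Let $D_f=\{x:f(x)\ne g(x)\}$ and $D_0=D_{f_0}$, so that $R(g)-\Gamma(D_0)=\tau$. The family $\{D_f:f\in F\}$ has VC dimension at most $h$. For $E\in\mathcal E$ define the label $u_E=|1_A-1_E|$, which can be computed on any triplet. By (O), $u_{E_0}=1_{D_0}$ almost surely.

**Step 2 (regions).** Mark each example of $T_1$ independently with probability $1/K$. For each $E$, run $\mathcal M$ for the family $\{D_f\}$ on the event "in $A$ or marked", using $T_1$ with labels $1_Au_E$. Call the resulting set a *region*. It depends on $E$ only through the trace of $E$ on $T_1\cap A$.

For $E=E_0$, the error of a set $H$ in this problem is

$$P(A\cap(H\triangle D_0))+P(H\setminus A)/K.$$

For $H=D_0$ this is at most $\tau/K\le\kappa$. By (2), the region $H_0$ obtained from $E_0$ satisfies

$$P(A\cap(H_0\triangle D_0))\le C\kappa,\qquad P(H_0)\le Ca. \tag{10}$$

**Step 3 (centers).** Discard a region $H$ if $A\cup H$ contains more than $C_1aq$ points of $T_2$. The region $H_0$ is kept. For each remaining $H$ and each trace of a set $E\in\mathcal E$ on $T_2\cap(A\cup H)$, run $\mathcal M$ for $\{D_f\}$ on the event $H$, using $T_2$ with labels $u_E$. Intersect the output with $H$ and call the result a *center*. Centers are indexed by the region and the trace.

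Let $\bar D\subseteq H_0$ be the center obtained from $H_0$ and $E_0$. Its learning problem has no noise, so (2) and (10) give

$$P(\bar D\setminus D_0)\le C\kappa,\qquad P(A\cap(\bar D\triangle D_0))\le C\kappa. \tag{11}$$

Since $\Gamma(\bar D)-\Gamma(D_0)=\Gamma(\bar D\setminus D_0)-\Gamma(D_0\setminus\bar D)$, it follows that

$$\Gamma(\bar D)\ge\Gamma(D_0)-C\kappa+P(D_0\setminus(A\cup\bar D)). \tag{12}$$

**Step 4 (verification).** Keep a center $D$ only if some $E\in\mathcal E$, called its witness, satisfies $P_{T_3}(A\cap\{1_D\ne u_E\})\le C_2\kappa$. By (11), $\bar D$ is kept.

**Step 5 (neighborhoods).** Attach a family $\mathcal N_D$ to each kept center $D$.

(i) In model (A) with $n<q\ln(eK)$, let $\mathcal N_D=\{D\}$.

(ii) In model (A) with $n\ge q\ln(eK)$, let $\mathcal N_D=\{D_f:f\in F\}$.

(iii) In model (B), let $D$ come from $H$ and $E$. Let $J$ be the set of examples of $T_2$ in $(A\cup H)\cap E$, and let $L$ be the affine hull of their vectors $x_i$. Let $\Psi$ be the set of affine functions $\psi$ on $L$ such that, for some $\delta$,

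$$1-y_i\psi(x_i)=\phi(x_i^*,\delta)\quad\text{for all } i\in J.$$

Run $\mathcal M$ for $F$ on the event $\{x\notin L\}$, using $U_3$, to get $f'$. Let $f_\psi$ equal $\operatorname{sgn}\psi$ on $L$ and $f'$ elsewhere. Let $\mathcal N_D$ consist of $D$ and the sets $D_{f_\psi}$, $\psi\in\Psi$.

In case (iii), $\psi$ is determined by its values on $J$. So $\Psi$ is empty or is an affine space of dimension at most $h^*$. Thus $\mathcal N_D$ has VC dimension at most $d$, where $d=h^*+1$ in cases (i) and (iii), and $d=h$ in case (ii).

**Step 6 (selection).** Let $\mathcal D$ consist of all sets $D'$ such that, for some kept center $D$,

$$D'\in\mathcal N_D\quad\text{and}\quad P_{U_4}(A\cap(D\triangle D'))\le C_3\kappa.$$

Return the rule of Lemma 2 for $\mathcal D$.

### 4.2. Capacity of the candidates

**Lemma 3.** *With high probability, $\rho(\mathcal D)\le C\sqrt{n(ah^*+\kappa h)}$ in cases (i) and (iii), and $\rho(\mathcal D)\le C\sqrt{n(ah^*+\kappa h\ln(eK))}$ in case (ii).*

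Since $aq=Kh>t$, the frequency of $A$ in each of $T_1,T_3,U_4,V$ is at most $Ca$. By Sauer's bound, Step 3 produces at most $e^{C\Lambda}$ centers, where $\Lambda=h^*\ln(eaq/h^*)$. For $u\ge1$ we have $\ln^2(eu)\le2u$, and $\ln(eu)/u$ is decreasing. Hence

$$\Lambda^2\le2aqh^*,\qquad h^*\ln(eK)\le\Lambda\le h\ln(eK),\qquad\frac{h^*}{n}\ln\frac{ean}{h^*}\le\frac\Lambda q\le a. \tag{13}$$

Writing $1_{D'}=1_D+(1_{D'}-1_D)$ gives $\rho(\mathcal D)\le\rho_1+\rho_2$. Here $\rho_1$ is the expected maximum over the kept centers, and $\rho_2$ is that over the differences admitted in Step 6. Put $\operatorname{dist}(D,D')=P_V(A\cap(D\triangle D'))$. The squared Euclidean distance in (4) is $2n$ times this quantity.

*Centers.* Let $r_0=(h+\Lambda)/q$. Apply Lemma 1 to $T_3$, $V$ and the events $A\cap(D\triangle D')$ for all pairs of centers from Step 3. Two kept centers with witnesses $E,E'$ then satisfy

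$$\operatorname{dist}(D,D')\le4P_{T_3}(A\cap(E\triangle E'))+Cr_0.$$

Apply Haussler's bound to $\mathcal E$ on $T_3\cap A$. It shows that the logarithm of the covering number of the kept centers, at distance $r\ge Cr_0$ up to their diameter, is at most $h^*\ln(Ca/r)$. At smaller distances it is at most $C\Lambda$. By (4),

$$\rho_1\le C\sqrt{n(ah^*+r_0\Lambda)}.$$

By (13),

$$r_0\Lambda\le2(h^2+\Lambda^2)/q\le2\kappa h+4ah^*. \tag{14}$$

*Differences.* Apply Lemma 1 to $U_4$, $V$ and the events $A\cap(D\triangle D')$ with $D'\in\mathcal N_D$. Only points of $A$ contribute to their traces. So every admitted pair satisfies

$$\operatorname{dist}(D,D')\le r_1:=C\left(\kappa+\frac{\Lambda+d\ln(ean/d)}{n}\right),$$

where $\kappa\le r_1\le Ca$. At distance $r$, the differences have a cover of size $e^{C\Lambda}(Ca/r)^d$. Hence (4) gives

$$\rho_2\le C\sqrt{nr_1(\Lambda+d\ln(eK))}.$$

In cases (i) and (iii), (13) gives $r_1\le Cr_0$ and $d\ln(eK)\le2\Lambda$, so (14) applies. In case (ii), the assumption $n/q\ge\ln(eK)$ gives

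$$r_1\le C\kappa\left(1+\frac{2\ln(eK)+\ln(n/q)}{n/q}\right)\le C\kappa,$$

so $\rho_2\le C\sqrt{n\kappa h\ln(eK)}$. This proves the lemma.

### 4.3. The rate of convergence

It remains to choose the set $D_1$ in (5).

*Model (A).* In case (i), take $D_1=\bar D$. By (12) this loses at most $C\kappa$ relative to $D_0$. In case (ii), take $D_1=D_0$, which passes Step 6 by (11). Case (i) occurs exactly when $\kappa<\sqrt{\kappa h\ln(eK)/n}$, and always $\sqrt{\kappa h/n}\le\kappa$. Lemmas 2 and 3 therefore give

$$R(\hat f)-\tau\le C\sqrt{\frac{a(h^*+t)}n}+C\min\left\{\kappa,\sqrt{\frac{\kappa h\ln(eK)}n}\right\}. \tag{15}$$

*Model (B).* If $\Gamma(\bar D)\ge\Gamma(D_0)$, take $D_1=\bar D$.

Otherwise (12) gives $P(D_0\setminus(A\cup H_0))\le C\kappa$. Every error of $f_0$ outside $A$ lies in $D_0$, so the errors of $f_0$ outside $A\cup H_0$ have probability at most $C\kappa$. Let $J,L,\Psi,f'$ be the objects attached to $\bar D$. Applying (3) to $T_2$ and the event $(A\cup H_0)\cap E_0$ bounds the remaining errors outside $L$. Together these give

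$$P\{f_0(x)\ne y,\ x\notin L\}\le C\kappa.$$

By (2), the error of $f'$ outside $L$ exceeds that of $f_0$ by at most $C\sqrt{\kappa h/n}$. Both errors are thus at most $C\kappa$, and so is $P\{f'(x)\ne f_0(x),\ x\notin L\}$.

The slacks on $J$ exceed one, so the restriction of $\psi_0$ to $L$ belongs to $\Psi$. The corresponding set $D_1=D_{f_{\psi_0}}$ satisfies

$$\Gamma(D_1)\ge\Gamma(D_0)-C\sqrt{\kappa h/n},\qquad P(D_1\triangle D_0)\le C\kappa.$$

By (11) it passes Step 6. With either choice of $D_1$, Lemmas 2 and 3 give

$$R(\hat f)-\tau\le C\sqrt{\frac{a(h^*+t)}n}+C\sqrt{\frac{\kappa h}n}. \tag{16}$$

*Conclusion.* By (9) and $h^*,t<h$, the first term in (15) and (16) is at most $C\Delta_0$. If $\tau\ge h/m$, then $\varepsilon\le\kappa\le20\varepsilon$ and $K\le C\tau/\varepsilon$, so the second terms have the required form. If $\tau<h/m$, then $\varepsilon=\tau$. Since $\kappa\ln(eK)\le a$, both second terms are then at most $C\sqrt{ah/n}\le C\Delta_{\rm lin}$. Proposition 3 is proved.

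## 5. Three examples of teachers: Proof of Proposition 4

Each rate is a sum of a bounded number of terms, so it suffices to obtain each term from some example. We adapt the constructions of Devroye and Lugosi (1995) and Massart and Nédélec (2006). The testing inequalities are in Tsybakov (2009, Chapter 2). We first allow random labels and leave one coordinate of $\mathbb R^{h-1}$ unused.

Take $k$ blocks of $N$ points $x_{ji}$, each of mass $p$, and put $\mu=kp$. The remaining mass is at a point $x_0$ with label $-1$. For $\theta$ uniform on $\{1,\dots,N\}^k$, let $f_\theta$ equal $+1$ at the points $x_{j\theta_j}$ and $-1$ at all other points. On the blocks, let $y=f_\theta(x)$ with probability $(1+\beta)/2$. Then $R(f_\theta)=N\mu(1-\beta)/2$. If a rule differs from $f_\theta$ somewhere in a fraction $Z$ of the blocks, its excess error is at least $\mu\beta Z$.

### 5.1. A teacher who reports the slack

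Let $N=2$, $k\le h-3$ and $\mu\le1/4$. In terms of the basis vectors, take $x_{j1}=\mathbf e_j$, $x_{j2}=-\mathbf e_j$ and $x_0=\mathbf e_{k+1}$. On these points $f_\theta(x)=(w,x)$ for some $w\in\{\pm1\}^k\times\{-1\}$. Let $x^*=\xi^0$, with the identity as the only correcting function. This teacher is allowed in all three settings.

Consider two values of $\theta$ that differ in one block. The Hellinger affinity of their distributions is at least $1-2p\beta^2$ for a pair and at least $1-2p$ for a triplet. The average error of a test is at least a quarter of the squared affinity of the whole samples. Hence

$$\mathbb EZ\ge\tfrac14\exp\{-8p(\ell\beta^2+m)\}.$$

We use either $k$ blocks with $v=k$, or one block with $v=t$. Suppose that

$$\mu(\ell\beta^2+m)\le v/16. \tag{17}$$

In the first case $\mathbb EZ>0.15$, so $Z\ge1/20$ with probability greater than $1/10$. In the second, $Z=1$ with probability at least $\sqrt\eta/4>\eta$. In both cases the excess error is at least $\mu\beta/20$ with probability greater than $\eta$.

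The choice $\beta=1$, $\mu=v/(32\ell)$ gives the lower bound $cv/\ell$, with $R(f_\theta)=0$. The choice

$$\mu=\min\Big\{\frac\tau2,\frac v{32m}\Big\},\qquad\beta^2=\frac v{32\ell\mu}$$

gives $c\sqrt{\mu v/\ell}$ when $\mu>v/(32\ell)$. For smaller $\mu$, this term is at most $v/\ell$ and is already covered. Taking $v=\max\{h-3,t\}$, we obtain $c\Delta_{\rm or}$. In particular, we obtain the terms $(h+t)/\ell$ and $\sqrt{\varepsilon h/\ell}$.

### 5.2. A teacher who repeats the example

Keep the same points, with $k\le\min\{h^*,h-3\}$. Let $x^*=(x,y)$ and $\phi(x^*,w)=1-y(w,x)$. These $2^k$ functions lie in an affine space of dimension $k$, so they are allowed in models (A) and (B).

The comments now carry no information, and $m$ disappears from (17). Take $\mu=\tau/2$ and choose $\beta$ as above. Using $v=\min\{h^*,h-3\}$ or $v=t$ gives the first term of $\Delta_0$.

### 5.3. A teacher who points out mistakes

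It remains to obtain the last term of $\Delta_{\rm gen}$ for $\tau>0$. Put

$$k=\Big\lfloor\frac{h-3}3\Big\rfloor\ge\frac h8,\qquad\mu=\frac\varepsilon{64},\qquad N=\Big\lfloor\frac{32\tau}\varepsilon\Big\rfloor,\qquad\beta^2=\min\Big\{\frac14,\frac{\ln N}{24\ell p}\Big\}.$$

Then $N\mu\le\tau/2$, $mp\le1/8$ and $N\ge\max\{32,e\tau/\varepsilon\}$.

Place $x_{ji}=\lambda_{ji}(1,i,i^2)$ in the $j$th triple of coordinates, and let $x_0=\mathbf e_{3k+1}$. For any factors $\lambda_{ji},M_\theta\ge1$ there is a linear function $\psi_\theta$ with

$$\psi_\theta(x_{ji})=M_\theta\lambda_{ji}\big(1-2(i-\theta_j)^2\big),\qquad\psi_\theta(x_0)=-M_\theta.$$

On the support its sign is $f_\theta$ and $|\psi_\theta|\ge1$. Let $x^*=(x,\omega)$, where $\omega$ is the indicator of $f_\theta(x)\ne y$. The slack is then exactly

$$\phi(x^*,\theta)=\omega\,(1+|\psi_\theta(x)|),$$

and $\mathcal E$ consists of the single set $\{\omega=1\}$.

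The example also fits the usual definitions of capacity for real-valued functions. If the $\lambda_{ji}$ grow fast enough, all the sets $\{\phi>u\}$ form a chain. If the $M_\theta$ grow fast enough, the functions $\phi(\cdot,\theta)$ are pointwise ordered. Both the level sets and the subgraphs then have VC dimension one.

Fix $j$ and condition on the other coordinates of $\theta$. On block $j$, replace $\omega$ by the indicator of $y=+1$. This changes the data only if a triplet falls at $x_{j\theta_j}$, which has probability at most $1/8$. The modified data are a function of the pairs alone. Compare the distribution of the pairs with the one in which the whole block has majority label $-1$. This bounds their information about $\theta_j$ by

$$\ell p\beta\ln\frac{1+\beta}{1-\beta}\le3\ell p\beta^2\le\frac{\ln N}8.$$

By Fano's inequality, the learner is right on all of block $j$ with probability at most $\frac18+\frac18+\frac{\ln2}{\ln32}<\frac12$. Thus $Z\ge1/4$ with probability at least $1/3$. On this event the excess error is at least

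$$\frac{\mu\beta}4=\frac14\min\left\{\frac\mu2,\sqrt{\frac{\mu k\ln N}{24\ell}}\right\}\ge c\min\left\{\varepsilon,\sqrt{\frac{\varepsilon h\ln(e\tau/\varepsilon)}\ell}\right\}.$$

### 5.4. Making the labels deterministic

For $\beta=1$ there is nothing to do. For $\beta<1$ we split points, as in Ben-David and Urner (2014), while keeping $f_\theta$ a best hyperplane.

Replace each $x_{ji}$ by $M+2$ copies along the unused coordinate, which $\psi_\theta$ and the teacher ignore. Give each of the two end copies mass $pM^{-1/3}$ and label $f_\theta(x_{ji})$. Divide the remaining mass equally among the inner copies. Draw their labels once, independently, from the former label distribution.

A hyperplane differs from $f_\theta$ on an initial or final segment of each row of copies. By Kolmogorov's maximal inequality, with probability tending to one as $M\to\infty$, the label $f_\theta(x_{ji})$ has a weighted majority on every such non-empty segment. Then $f_\theta$ is a best hyperplane. Its error converges in probability to its former value, which is at most $\tau/2$.

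With probability tending to one, the sample contains no end copy and no inner copy twice. It can then be simulated from the original sample by attaching random copy numbers. The unseen labels are independent of the learner's rule given $\theta$. So, up to a term tending to zero in probability, its excess error is $p\beta$ times the sum over rows of the fraction of inner copies on which it differs from $f_\theta$.

This is at least half the excess error, in the original problem, of the rule that takes the learner's majority prediction in each row. Our failure probabilities exceed $\eta$ by an amount independent of $M$. For large $M$, some $\theta$ and some labeling therefore have all the required properties. Proposition 4 is proved.

## 6. Analysis of the results

1. *The number of comments.* Let $h^*\le h$ and $\tau>0$. The rate $\Delta_0$ of a fully commented sample is reached as soon as
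$$m\ge\frac{h^2}{\tau h^*}\ \text{ in model (B)},\qquad m\ge\frac{h^2}{\tau h^*}\ln\frac{eh}{h^*}\ \text{ in model (A)}.$$
Neither number depends on $\ell$. By Proposition 4 both are necessary up to constants when $\eta$ is fixed, $h/h^*$ is large and $\ell\to\infty$.

2. *The form of the correcting functions.* For $m=\ell$ the two models have the same rate. When comments are scarce, their rates can differ by a factor of order $\sqrt{\ln(e\tau m/h)}$. Linear correcting functions turn slacks into equations for the best hyperplane, and small capacity alone does not provide this.

3. *Limitations.* The rules of Propositions 1 and 3 need not belong to $F$, and we do not claim that they can be computed efficiently. The rule of Proposition 2 belongs to $F$, but its bound contains a logarithm. The exact rates are distribution-free, and further conditions on the noise may permit faster ones.
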